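# The Smallest Representation Gap: Sharp Limits on What Any Symmetry Group Can Achieve

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant generative model that memorizes $n$ points outputs their orbits. Its representation gap is the mean squared distance from a fresh sample to these orbits. Perera et al. (2026) showed that for a fixed group the gap decays as $n^{-2/d}$, where $d$ is the dimension of the orbit space. We ask how small the gap can be at given $n$ and $d$ when the group, the ambient dimension and the dataset may all be chosen. We consider spherical data with unit-variance coordinates. Over connected groups, the answer is $(\frac12+o(1))\log d$ for every $n=\exp(d^{o(1)})$. Over all compact groups, it is $\frac12\log(1+\log d/\log 2n)+O(1)$ for all $n$ and $d$. For *i.i.d.* datasets, both leading terms double. In particular, one well-chosen point can outperform $\exp(d^{\delta})$ random ones, for some $\delta>0$.

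## 1 Introduction

An equivariant diffusion model at the optimum of its loss generates the orbit $G(\mathbb D)$ of its training set (Kamb and Ganguli, 2025; Perera et al., 2026). Its error is therefore a quantization error on the orbit space. From this, Perera et al. derive the law $Jn^{-2/d}$, where $d$ is the *intrinsic dimension*. They also find that random and optimal datasets differ only by a constant rescaling of $n$.

These statements fix $G$ and let $n\to\infty$. The constant $J$ and the onset of the law both depend on $G$, and $n^{-2/d}$ is close to $1$ until $n$ is exponential in $d$. The law thus leaves open how much a better group could gain at smaller sample sizes. Our contributions are the following.

**We determine the limit of connected symmetry groups.** None has a gap below $(\frac12-o(1))\log d$, even with $\exp(d^{o(1)})$ optimally placed points. A matrix group attains this value with one point.

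**We determine the limit of all compact groups**, up to an additive constant and for all sample sizes. Allowing disconnected groups replaces $\log d$ by $\log\log d$.

**We determine both limits for *i.i.d.* data**, and show that the constant rescaling of the sample size fails by a stretched-exponential factor before the asymptotic regime.

## 2 Related work

**Sample complexity under symmetry.** Bietti et al. (2021) and Tahmasebi and Jegelka (2023) quantify the gain from a given group in kernel regression. Perera et al. (2026) do so for the representation gap. Our bounds are uniform over the group.

**Quotients of spheres.** The closest uniform results concern worst-case distances. Green (2020) bounds the width of finite transitive sets, and Gorodski et al. (2023) bound the diameter of all nontrivial sphere quotients from below. A diameter can be realized on sets of very small measure, so these results do not give our average-case bounds. Our reduction to primitive groups, and the treatment of their finite part, follow these two papers and Collins (2008).

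**Order statistics and random matrices.** Orbits of signed permutations are the permutation codes of Berger et al. (1972), and Nguyen et al. (2010) study unions of them. The $\log\log$ fluctuation of sorted Gaussian samples is known (Bobkov and Ledoux, 2019; Berthet and Fort, 2020), and its harmonic spectrum goes back to de Wet and Venter (1972). Logarithmic fluctuations of eigenvalues are also known (Gustavsson, 2005; Dallaporta, 2012). These works essentially compute the case $n=1$ for particular groups. We prove that no other group does better, and we treat larger $n$.

## 3 An illustrative example

Let $\Omega\subset\mathbb R^D$ be the sphere of radius $\sqrt D$, with its uniform law and squared geodesic distance $\ell$. For the unit sphere, divide all gaps by $D$.

**Definition 1 (Representation gap; Perera et al., 2026).** For a closed group $G\subset O(D)$ and a dataset $\mathbb D\subset\Omega$, the gap is $\mathbb E_y\min_{z\in G(\mathbb D)}\ell(y,z)$. We write $\mathcal R_n^*(G)$ for its infimum over datasets of size $n$, and $\mathcal R_n(G)$ for its value on $n$ *i.i.d.* uniform points. The intrinsic dimension is $d=\dim\Omega/G$.

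Two tasks of intrinsic dimension $d$ turn out to be extremal. In the first, a vector of $\mathbb R^{d+1}$ is taken up to signed permutations, so only its sorted absolute values matter. In the second, a complex $N\times(d+1)$ matrix, $N>d$, is taken up to unitary changes of basis, so only its singular values matter.

Heuristically, the $j$-th principal variance of the sorted list is $1/(2j)$ in both tasks. This persists up to $j\approx\log d$ in the first and $j\approx d$ in the second. A dataset resolves about $\log n$ components. An optimal dataset pays the remaining variance once, while a random dataset pays it twice because its own points also fluctuate.

**Theorem 1 (Smallest gap, informal statement).** *See Theorems 3 and 4. To leading order, the first task has the smallest gap among all groups of intrinsic dimension $d$, and the second has the smallest among connected groups.*

## 4 Theoretical results

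### 4.1 Preliminaries

The letters $c,C$ denote positive absolute constants. For a closed group $G\subset O(V)$ and independent standard Gaussian vectors $g,g_1,g_2,\dots$ in $V$, put
$$q_n(G)=\inf_{|\mathbb D|\le n}\mathbb E\operatorname{dist}(g,G(\mathbb D))^2,\qquad \bar q_n(G)=\mathbb E\min_{i\le n}\operatorname{dist}(g,G(g_i))^2\ \ge q_n(G).$$
By Lemma 1 in the Appendix, it suffices to prove our bounds for $q_n$ and $\bar q_n$. We use the elementary reductions of Lemma 2 freely.

For $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, the symbol $SU(N,\mathbb F)$ means $SO(N),SU(N),Sp(N)$, and $U^0(N,\mathbb F)$ means $SO(N),U(N),Sp(N)$.

### 4.2 Block structure of a symmetry group

Choose an orthogonal decomposition of $\mathbb R^D$ into as many nonzero *blocks* as possible, subject to $G$ permuting them. The stabilizer of a block acts on it as a *primitive* group, meaning that it permutes no finer orthogonal decomposition.

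**Theorem 2 (Primitive groups).** *See Appendix E.1 for the proof. If $k=\dim V$ is large, a closed primitive group $H\subset O(V)$ has one of four types.*

- **(A)** $q_n(H)\ge\frac12\sqrt k$ whenever $\log n\le k$.
- **(B)** $V=\mathbb R^r_0\otimes\mathbb R^j$ with $j\le25$, and $H\subset S_r\times O(j)$. Here $\mathbb R_0^r$ is the sum-zero hyperplane.
- **(C)** $V=\mathbb F^{N\times M}$ with $M\le CN$. A simple factor of $H^0$ of largest dimension is $SU(N,\mathbb F)$, acting on the left. A closed subgroup of index at most $8$ lies in $SU(N,\mathbb F)\times U^0(M,\mathbb F)$.
- **(D)** $V$ is one of the seven spaces of $N\times N$ matrices listed in Appendix D. The group $H$ contains $SU(N,\mathbb F)$, and a closed subgroup of index at most $8$ lies in $U^0(N,\mathbb F)$.

In types (C) and (D), the *rank* $\nu$ is the number of free singular values or eigenvalues. Given a large threshold $m_0$, call a block *small* if its dimension is below $m_0^3$, and *large* otherwise. A large block is:

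- *thin* if it has type (C) with $M<m_0$;
- *wide* if it has type (D), or type (C) with $M\ge m_0$ and $H\supset SU(M,\mathbb F)$ acting on the right.

Large blocks of type (D), or of type (C) with $M\ge m_0$, have $\nu\ge m_0$. If there are $B$ blocks, all small, thin or wide, Proposition 6 gives
$$d\le CB^2\nu_1\nu_2+Bm_0^3.\tag{1}$$
Here $\nu_1\ge\nu_2$ are the two largest ranks of wide blocks, and a missing rank is replaced by $m_0$.

### 4.3 Representation gap for connected groups

**Theorem 3 (Connected groups).** *For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $d$ and all $n\le\exp(d^\delta)$,*
$$\text{(i.i.d.)}\quad\Big|\frac{\inf_G\mathbb E\mathcal R_n(G)}{\log d}-1\Big|\le\varepsilon,\qquad\quad\text{(optimal)}\quad\Big|\frac{\inf_G\mathcal R^*_n(G)}{\log d}-\frac12\Big|\le\varepsilon .$$
*The infima run over all $D$ and all closed connected $G\subset O(D)$ of intrinsic dimension $d$.*

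*Proof.* The upper bounds are Proposition 4. For the lower bounds, let $\varepsilon$ be small, and set $m_0=d^\varepsilon$ and $\delta=\varepsilon^2/10$. Every block is invariant, and type (B) cannot occur.

Suppose there are at least $m_0$ blocks. The norms of the components of $g$ are independent log-concave invariants of variance at least $c$. Lemma 3(a) then gives
$$q_n\ge c\,(m_0-C\log^2 2n),\tag{2}$$
which is at least a power of $d$. The gap is also at least a power of $d$ if a large block has type (A). By Proposition 5, the same holds if a large block has type (C) and is neither thin nor wide.

Otherwise (1) applies with $B\le m_0$, and the wide blocks satisfy $\sum\log\nu\ge(1-4\varepsilon)\log d-C$. By Proposition 3 and Lemma 3(a,b), each wide block contributes at least $(\frac12-2\varepsilon)\log\nu$ to $q_n$ and $(1-5\varepsilon)\log\nu$ to $\bar q_n$. Sum over these blocks and rescale $\varepsilon$. ∎

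### 4.4 Representation gap for arbitrary compact groups

**Theorem 4 (All compact groups).** *Let $\Lambda=\log d/\log 2n$. Uniformly over $d,n\ge1$,*
$$\text{(i.i.d.)}\quad\inf_G\mathbb E\mathcal R_n(G)=\log(1+\Lambda)+O(1),\qquad\text{(optimal)}\quad\inf_G\mathcal R_n^*(G)=\tfrac12\log(1+\Lambda)+O(1).$$
*The infima run over all $D$ and all closed $G\subset O(D)$ of intrinsic dimension $d$. The signed permutations of $\mathbb R^{d+1}$ satisfy both formulas.*

*Proof.* The upper bounds are Proposition 2. For the lower bounds, we may assume that $d$ is large and $2n\le d^\delta$, for a small absolute constant $\delta<1/10$. Set $m_0=d^{1/10}$.

If some orbit of blocks has $m\ge d^\delta$ members, then $G$ acts on their sum through some $O(k)\wr S_m$, and Proposition 1 concludes. If there are at least $m_0$ orbits of blocks, (2) applies to their spans. We may therefore assume that there are at most $m_0^2$ blocks.

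Consider a large block, with primitive group $H$ and an orbit of size $m<d^\delta$. If it has type (A), type (D), or type (C) with $M\ge m_0$, then Proposition 3 and Lemma 3(a) give
$$q_n(G)\ge q_{mn}(H)\ge c\log d,$$
which is more than we need.

Suppose it has type (B). Adjoining $\mathbb R^j$ to the block embeds $H$ in $O(j)\wr S_r$. This raises $q_n$ and $\bar q_n$ by at most $2j$, since the nearest point can be selected without looking at the new coordinates. So $H$ obeys both bounds of Proposition 1, with $r\ge m_0$ in place of $m$. This settles the case $m=1$.

For $m\ge2$, put $x=q_{mn}(H)$. If $\delta$ is small enough, then $x\ge1$. Since $\log 2mn\le m\log 2n$, we also have $2x\ge\log\Lambda-\log m-C$. Hence
$$q_n(G)\ge mx\ge 2x+m-2\ge\log\Lambda-C,$$
which implies both bounds.

In the remaining case all blocks are small or thin. Then (1) gives $d\le Cm_0^6$, a contradiction. ∎

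### 4.5 Comparison of random and optimal datasets

**Theorem 5 (Effective sample size).** *There is $\delta>0$ such that, for all large $d$, some connected group of intrinsic dimension $d$ satisfies $\mathcal R_1^*\le\frac23\mathbb E\mathcal R_n$ for all $n\le\exp(d^\delta)$. For signed permutations, the least $n$ with $\mathbb E\mathcal R_n\le\mathcal R_1^*$ is $\exp(\Theta(\sqrt{\log d}))$.*

*Proof.* For the first claim, take $\varepsilon=1/20$ in Theorem 3. For the second, compare the two formulas of Theorem 4. ∎

## 5 Conclusion

The intrinsic dimension imposes a floor on the representation gap long before the law $n^{-2/d}$ becomes visible. Connected groups cannot go below $\frac12\log d$ to leading order for $n=\exp(d^{o(1)})$. Finite groups leave the intrinsic dimension unchanged, yet at equal $d$ they can reach an exponentially smaller gap. Going below these floors requires a model that generates more than the orbits of its training data.

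## Appendix A. Notations

For a random vector $Y$ in a Hilbert space, with independent copies $Y_i$, let
$$e_n(Y)=\inf_{|\mathcal A|\le n}\mathbb E\operatorname{dist}(Y,\mathcal A)^2,\qquad\bar e_n(Y)=\mathbb E\min_{i\le n}|Y-Y_i|^2 .$$
Its covariance eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and $\mathcal T(J)=\sum_{j>J}\lambda_j$. For matrices, $|\cdot|$ is the Frobenius norm. Nets of groups are taken in operator norm. The identity component of $H$ is $H^0$.

## Appendix B. Preliminaries

**Lemma 1 (Sphere and Gaussian).** *We have $q_n-C\le\mathcal R_n^*\le q_n+C(1+\bar q_1)^2/D$, and likewise for $\bar q_n$ and $\mathbb E\mathcal R_n$.*

In our two examples, $\bar q_1=O(\log 2d)$ and $D>d$, so the error is $O(1)$.

*Proof.* Write $g=ru$ with $|u|=1$. The identity $|ru-r'u'|^2=(r-r')^2+rr'|u-u'|^2$ gives the lower bounds, if the nearest point is chosen by direction alone.

Conversely, take a dataset with Gaussian gap $\rho$ and project it radially onto $\Omega$. Let $\theta(u)$ be the angle to the nearest orbit, and $s=\sin\min(\theta,\pi/2)$. Then
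$$D\,\mathbb Es^2\le\rho,\qquad\theta\le\pi s,\qquad\theta^2\le s^2+\theta^4 .$$
Since $\theta$ is $1$-Lipschitz, spherical concentration gives $\mathbb E\theta^4\le C(1+\rho)^2/D^2$. The spherical gap is thus at most $\rho+C(1+\rho)^2/D$. For *i.i.d.* data, Gaussian concentration gives $\mathbb E\rho^2\le\mathbb E\operatorname{dist}(g,G(g_1))^4\le C(1+\bar q_1)^2$. ∎

**Lemma 2 (Reductions).**

(a) *If $X$ is invariant and $1$-Lipschitz, then $q_n\ge e_n(X(g))$ and $\bar q_n\ge\bar e_n(X(g))$.*

(b) *Both $q_n$ and $\bar q_n$ are nonincreasing in $G$, and superadditive over orthogonal invariant subspaces.*

(c) *If $H\subset G$ has index at most $b$, then $q_n(G)\ge q_{bn}(H)$.*

(d) *If $G$ transitively permutes orthogonal subspaces $V_1,\dots,V_m$, and $H$ is the group induced on $V_1$ by its stabilizer, then $q_n(G)\ge m\,q_{mn}(H)$.*

*Proof.* Parts (a) to (c) follow from the definitions. For (d), pick $h_i\in G$ with $h_iV_i=V_1$, and let $P_i$ be the projection onto $V_i$. Then $P_1G(\mathbb D)$ lies in the $H$-orbits of the $mn$ points $h_iP_iz$, $z\in\mathbb D$. The same argument applies to every $V_i$, and we add. ∎

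**Lemma 3 (Quantization and spectrum).**

(a) *We have $e_n(Y)\ge\mathcal T(C\log 2n)$ if $Y$ is Gaussian, and $e_n(Y)\ge\mathcal T(C\log^2 2n)$ if $Y$ is log-concave.*

(b) *If $Y$ is log-concave, then $\bar e_n(Y)\ge(2-CJ^{-1/4}\log 2n)\,\mathcal T(2J)$ for all integers $J\ge1$.*

(c) *If $Y$ is a $1$-Lipschitz image of $g$, then $\bar e_N(Y)\le2e_n(Y)+Cn/\sqrt N$.*

*Proof.* Assume $\mathbb EY=0$.

(a) Let $p=2+\log n$. Linear functionals $\xi$ of $Y$ satisfy $\|\xi\|_p^2\le\kappa\|\xi\|_2^2$, with $\kappa=Cp$ and $\kappa=Cp^2$ respectively. Let $\xi_j$ be the normalized principal components. For each Voronoi cell $A$ of a codebook, Hölder's inequality gives
$$\sum_j\mathbb E[\xi_j|A]^2\le\kappa\,\mathbb P(A)^{-2/p}.$$
The numbers $a_j=\sum_A\mathbb P(A)\mathbb E[\xi_j|A]^2$ therefore lie in $[0,1]$ and sum to at most $\kappa n^{2/p}\le e^2\kappa$. The error is at least $\sum\lambda_j(1-a_j)\ge\mathcal T(\lceil e^2\kappa\rceil)$.

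(b) We may assume $J\ge C\log^4 2n$. Put $T=\mathcal T(2J)$. If $\mathcal T(J)\ge2T$, use (a). Otherwise $\lambda_{2J}\le T/J$.

Let $Z_i$ be $Y-Y_i$ with the first $2J$ principal components removed. It is log-concave, and its covariance $\Sigma$ satisfies $\operatorname{tr}\Sigma=2T$ and $\operatorname{tr}\Sigma^2\le4T^2/J$. A log-concave law has Poincaré constant at most $C(\operatorname{tr}\Sigma^2)^{1/2}$ (Lee and Vempala, 2017). So $|Z_i|-\sqrt{2T}$ has exponential tails at scale $\sqrt T J^{-1/4}$. A union bound over $i$ concludes.

(c) Let $p_A,\mu_A,v_A$ be the masses, means and total variances of the cells of an optimal codebook. Gaussian concentration gives $|\mu_A|^2\le2\log(1/p_A)$.

Match two independent $N$-samples using their cell labels only, pairing within cells as far as possible. Given the labels, a pair in cells $A,A'$ has expected cost $v_A+v_{A'}+|\mu_A-\mu_{A'}|^2$. On average, at most $\sqrt{2Np_A}$ points of $A$ are paired outside $A$. Hence
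$$N\bar e_N\le2N\sum_A p_Av_A+2\sum_A|\mu_A|^2\sqrt{2Np_A}\le2Ne_n+Cn\sqrt N.\qquad∎$$

## Appendix C. Permutation symmetries

**Proposition 1 (Lower bound).** *Let $O(k)\wr S_m$ act on $(\mathbb R^k)^m$, with $m\ge2$. Uniformly in $k$,*
$$q_n\ge\tfrac12\log\frac{\log m}{\log 2n}-C,\qquad\bar q_n\ge\log\frac{\log m}{\log 2n}-C.$$

*Proof.* We may assume that $m$ is large and $n\le m^{1/10}$. Let $F$ and $Q$ be the distribution and quantile functions of the $\chi_k$ law. Let $Q_m$ be the empirical quantile function of the $m$ block norms. Put $\tau=m^{-1/10}$. Then
$$X=\sqrt m\,(Q_m-Q)\in L^2[\tau,1-\tau]$$
is an invariant $1$-Lipschitz function of $g$.

*Gaussian approximation.* The $\chi_k$ law is log-concave with variance at most $1$. So $1/Q'$ is concave, and it is at least $c$ at $1/2$. It follows that $Q'\le C/\tau$ and $|Q''|\le C/\tau^2$ on $[\tau/2,1-\tau/2]$.

By Csörgő and Révész (1978), there is a Brownian bridge $B$ such that, outside an event of probability $Ce^{-cm^{1/10}}$,
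$$\sup_t|\sqrt m\,(F(Q_m(t))-t)-B(t)|\le m^{-2/5},\qquad\sup|B|\le m^{1/20}.$$
Put $Y=Q'B$ on $[\tau,1-\tau]$. Taylor's formula gives $|X-Y|\le Cm^{-1/5}$ off this event. The fourth moments of $|X|$ and $|Y|$ are polynomial in $m$, uniformly in $k$, so $\mathbb E|X-Y|^2\le Cm^{-2/5}$. Replacing $X$ by $Y$ thus changes $\sqrt{e_n}$ and $\sqrt{\bar e_n}$ by at most $C\sqrt n\,m^{-1/5}$. It suffices to treat $Y$.

*Spectrum.* Let $j\le J_1=\lfloor(\log m)/100\rfloor$. Consider the $j$-dimensional space of centered polynomials $\Psi$ of degree at most $j$ in $|x|^2$, where $x$ is standard Gaussian in $\mathbb R^k$. Let $\psi(t)$ be the radial derivative of $\Psi$ at radius $Q(t)$, so that $|\psi|_{L^2(0,1)}^2=\mathbb E|\nabla\Psi|^2$. Put $\psi_0=\psi\mathbf 1_{[\tau,1-\tau]}$. Hypercontractivity gives $\|\nabla\Psi\|_4^2\le9^j\|\nabla\Psi\|_2^2$, whence
$$|\psi_0|^2\ge(1-9^j\sqrt{2\tau})|\psi|^2\ge(1-m^{-1/40})|\psi|^2.$$

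Let $\Psi_0$ be a radial function with radial derivative $\psi_0\circ F$. Hoeffding's covariance identity gives $\operatorname{Var}\langle\psi_0,Y\rangle=\operatorname{Var}\Psi_0$. With $\mathcal L=x\cdot\nabla-\sum_i\partial_i^2$,
$$|\psi_0|^2=\mathbb E\langle\nabla\Psi,\nabla\Psi_0\rangle=\operatorname{Cov}(\mathcal L\Psi,\Psi_0)\le\sqrt{2j}\,|\psi|\sqrt{\operatorname{Var}\Psi_0}.$$
By the min-max principle, $\lambda_j(Y)\ge(1-m^{-1/40})/(2j)$. Lemma 3(a) gives the first bound.

For the second, let $J=\lceil\log 2n\rceil$. We have
$$|Y-Y_i|^2\ge(1-m^{-1/40})\sum_{J<j\le J_1}\xi_{ij}^2/j,$$
where, for each $i$, the $\xi_{ij}$ are independent standard normals. Since $\mathbb Ee^{\theta(1-\xi^2)}\le e^{\theta^2}$ for $\theta\ge0$,
$$\mathbb E\max_i\sum_{J<j\le J_1}(1-\xi_{ij}^2)/j\le2\sqrt{(\log n)/J}\le2.\qquad∎$$

**Proposition 2 (Upper bound).** *For the signed permutations of $\mathbb R^m$,*
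$$q_n\le\tfrac12\log\Big(1+\frac{\log m}{\log 2n}\Big)+C,\qquad\bar q_n\le\log\Big(1+\frac{\log m}{\log 2n}\Big)+C.$$

*Proof.* Let $X_1\ge\dots\ge X_m$ be the sorted absolute coordinates of $g$. The vector $X$ is log-concave, $q_n=e_n(X)$ and $\bar q_n=\bar e_n(X)$. By Lemma 3(c) with $n=\lfloor\sqrt N\rfloor$, only the first bound needs proof.

Define $\Theta$ by $\mathbb P(|\xi|>\Theta(z))=e^{-z}$, for $\xi$ standard normal. The usual bounds on the normal hazard rate give $|\Theta''|\le C$ and $\Theta'(z)^2\le C/(1+z)$. For $z\ge1$ they give $\Theta'(z)^2\le\frac1{2z}+Cz^{-3/2}$.

By Rényi's representation, $X_i=\Theta(Z_i)$ with $Z_i=\sum_{l=i}^mE_l/l$ and independent standard exponentials $E_l$. Let $z_i=\mathbb EZ_i\ge\log(m/i)$. Then
$$X_i=\Theta(z_i)+\Theta'(z_i)(Z_i-z_i)+\zeta_i,\qquad\mathbb E\zeta_i^2\le C/i^2.$$
Let $S=\lceil\log 2n\rceil$. Since $\operatorname{Var}X_i\le\Theta'(z_i)^2/i+Ci^{-3/2}$,
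$$\sum_{i\le me^{-S}}\operatorname{Var}X_i\le\tfrac12\log\Big(1+\frac{\log m}{S}\Big)+C.$$
It remains to show that the vector $X'$ of the other coordinates has $e_n(X')\le C$.

Fix an integer $J\ge1$. For $1\le s\le S$, cut the index range $(me^{-s},me^{1-s}]$ into $r_s=\lfloor J/\sqrt{Ss}\rfloor$ equal pieces. On each piece, replace $Z_i-z_i$ by its value at the first index. If $r_s=0$, replace it by $0$. This costs at most $\sum_sC/(s(1+r_s))\le CS/J$ in mean square, and uses $\sum r_s\le2J$ parameters.

Keep the first $J$ coordinates exactly, so that the $\zeta_i$ cost at most $C/J$. We obtain $\mathcal T_{X'}(3J)\le CS/J$. Since $\lambda_1\le1$ by the Gaussian Poincaré inequality, $\lambda_j(X')\le CS/j^2$ for all $j$.

A real log-concave variable has $e_N\le C\operatorname{Var}/N^2$ (Pierce's lemma; Graf and Luschgy, 2000). Take $J=\lfloor\frac12\log n\rfloor$, and quantize the $j$-th principal component with $\lceil J/j\rceil$ levels for $j\le J$. This uses at most $(2e)^J\le n$ points and has error at most $CS/(J+1)\le C$. ∎

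## Appendix D. Matrix symmetries

The seven spaces of type (D) are:

- traceless Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, with action $uXu^*$;
- anti-Hermitian matrices over $\mathbb R$ or $\mathbb H$, with action $uXu^*$;
- complex symmetric or antisymmetric matrices, with action $uXu^T$.

For the connected groups in (C) and (D), the radial part $x\in\mathbb R^\nu$ is an invariant $1$-Lipschitz map. Its law is given by the Weyl integration formula (Helgason, 1984, Ch. I). Outside the Hermitian cases, its density is proportional to $e^{-U}$, where
$$U(x)=\tfrac12|x|^2-\sum_\alpha m_\alpha\log\alpha(x),\tag{3}$$
on the cone where all *roots* $\alpha$ are positive. The roots are $x_j\pm x_i$ for $i<j$, with weight $\beta\in\{1,2,4\}$, and the $x_i$, with an integer weight $a\ge0$. The latter are omitted if $a=0$.

As $a\to\infty$ with $\nu$ fixed, the vector $\sqrt2(x_i-\sqrt a)_i$ converges, with all moments, to the ordered ensemble
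$$e^{-|y|^2/2}\prod_{i<j}(y_j-y_i)^\beta.\tag{4}$$
In the Hermitian cases, the radial part is (4) with $\nu+1$ particles, with its independent trace component removed. All these laws are log-concave.

**Proposition 3 (Lower bound).** *For $0<\varepsilon\le1/10$ and $\nu\ge\nu_0(\varepsilon)$, all these radial parts satisfy $\mathcal T(\nu^{\varepsilon/2})\ge(\frac12-2\varepsilon)\log\nu$.*

*Proof.* It suffices to treat (3) uniformly in $a$. Indeed, passing to (4) doubles the covariance, and removing the trace lowers $\mathcal T$ by at most $1$. In this proof, constants may depend on $\varepsilon$. Let $\mu=\mathbb Ex$, whose coordinates are nonnegative, and let $\rho_\alpha=\alpha(x)/\alpha(\mu)$.

*Step 1: spacings.* Put $p_\alpha=j-i$ for $\alpha=x_j\pm x_i$, and $p_\alpha=a$ for $\alpha=x_i$. We claim that $U+p_\alpha\log\alpha$ is convex. This is clear for $\alpha=x_i$. Otherwise, each $i<l<j$ gives a decomposition $\alpha=\gamma+\gamma'$, with $\gamma=x_j-x_l$ and $\gamma'=x_l\pm x_i$, and
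$$\frac{\gamma(v)^2}{\gamma(x)^2}+\frac{\gamma'(v)^2}{\gamma'(x)^2}\ge\frac{\alpha(v)^2}{\alpha(x)^2}.$$
Summing these terms of the Hessian, together with the term of $\alpha$ itself, proves the claim.

By Prékopa's theorem, the density of $\rho_\alpha$ is $y^{p_\alpha}$ times a log-concave function. Its difference with the Gamma density of shape $p_\alpha+1$ and mean $1$ thus has sign pattern $-,+,-$. So this Gamma law dominates $\rho_\alpha$ in convex order, and
$$1\le\mathbb E\rho_\alpha^{-1}\le1+1/p_\alpha,\qquad\mathbb P(\rho_\alpha\le s)\le Cs^2.$$
If $p_\alpha\ge3$, we also get $\mathbb E\rho_\alpha^{-2}\le1+C/p_\alpha$ and $\mathbb E\rho_\alpha^{-3}\le C$.

*Step 2: density of the means.* We use a loop equation, as in Johansson (1998), for the deterministic points $\mu_l$. Let $\Delta(t)=4\beta\nu-(t-a/t)^2$. The *bulk* $\mathcal B$ is the interval of points
$$t=\big|\sqrt{a+\beta\nu}+\sqrt{\beta\nu}\,e^{\mathrm i\vartheta}\big|,\qquad\varepsilon\le\vartheta\le\pi-\varepsilon.$$
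On it, $t^2\asymp a+\nu$, $\Delta\asymp\nu$ and $|dt|/\sqrt\Delta=|d\vartheta|/2$.

For $z$ in the open first quadrant, set
$$\sigma_+(z)=\sum_l\frac1{z-\mu_l},\qquad\sigma(z)=\sigma_+(z)+\sum_l\frac1{z+\mu_l}.$$
The identity $\mathbb E\nabla U=0$ reads $\mu=\sum m_\alpha\mathbb E[\rho_\alpha^{-1}]\,\alpha/\alpha(\mu)$. Pair it with $f_l=\mu_l/(z^2-\mu_l^2)$. For $\alpha=x_j\mp x_i$,
$$\frac{\alpha(f)}{\alpha(\mu)}=\frac{z^2\pm\mu_i\mu_j}{(z^2-\mu_i^2)(z^2-\mu_j^2)},$$
which has modulus at most $2/(|z-\mu_i||z-\mu_j|)$. Step 1 therefore gives
$$\frac\beta4\sigma^2-\frac12\Big(z-\frac az\Big)\sigma+\nu=O\Big(\log\nu\sum_l|z-\mu_l|^{-2}\Big)=O\Big(\frac{|\sigma|\log\nu}{\operatorname{Im}z}\Big).$$

Let $\eta_0=\nu^{\varepsilon-1/2}$ and $\eta_1=\nu^{1/2-\varepsilon}$. Take $t\in\mathcal B$, $|z-t|\le2\eta_1$ and $\operatorname{Im}z\ge\eta_0/2$. The equation forces $|\sigma|=O(\sqrt\nu)$, so its right side is $o(\nu)$. The sign $\operatorname{Im}\sigma<0$ selects the root. Also $\sigma-\sigma_+=\sum(t+\mu_l)^{-1}+O(\eta_1)$. Hence, uniformly,
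$$\sigma_+(z)=b(t)-\mathrm i\sqrt{\Delta(t)}/\beta+o(\sqrt\nu),\qquad b(t)\in\mathbb R.\tag{5}$$

Thus the Poisson integral of $\sum\delta_{\mu_l}$ at height $\eta_1$ is $(1+o(1))\sqrt\Delta/(\pi\beta)$ on $\mathcal B$. Integrate it against nonnegative minorants of $\beta\mathbf 1_{\mathcal B}/\Delta$ that are Lipschitz at scale $\sqrt\nu$. Poisson smoothing changes these by $o(1/\nu)$, so
$$\Gamma:=\sum_{\mu_i\in\mathcal B}\frac\beta{\Delta(\mu_i)}\ge\int_{\mathcal B}\frac{dt}{\pi\sqrt\Delta}-o(1)=\frac12-\frac\varepsilon\pi-o(1).\tag{6}$$

*Step 3: a Cramér–Rao bound with cutoff.* Let $\chi=\min\{1,(\nu^2\min_\alpha\rho_\alpha-1)_+\}$. It vanishes near the walls, and $\mathbb E\chi=1-O(\nu^{-2})$. For $w\in\mathbb R^\nu$, put $S_w=\chi\,\partial_wU-\partial_w\chi$. Integration by parts gives
$$\mathbb E[(x-\mu)S_w]=\mathbb E[\chi]\,w,\qquad\mathbb ES_w^2=\mathbb E[\chi^2\partial_w^2U+(\partial_w\chi)^2].$$
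The last square is at most $4\sum_\alpha\alpha(w)^2\alpha(x)^{-2}\mathbf 1[1\le\nu^2\rho_\alpha\le2]$. By Step 1,
$$\mathbb ES_w^2\le|w|^2+\sum_\alpha m_\alpha\kappa_\alpha\frac{\alpha(w)^2}{\alpha(\mu)^2},\tag{7}$$
where $\kappa_\alpha\le C\log\nu$ for all roots, and $\kappa_{x_j-x_i}\le1+C\log\nu/(j-i)$.

*Step 4: test vectors.* Fix $t\in\mathcal B$, and write $z=t+\mathrm i\eta$ and $z'=t+\mathrm i\eta'$. Let $L=\log(\eta_1/\eta_0)$, and define
$$\phi(s)=-\int_{\eta_0}^{\eta_1}\operatorname{Im}\frac1{z-s}\,d\eta,\qquad w_l=\phi(\mu_l)-\phi(-\mu_l).$$
Then $0\le\phi\le\phi(t)=L$ and $\phi(-t)=o(1)$. By (5),
$$|w|^2\le\sum_l\phi(\mu_l)^2\le CL\nu^{1-\varepsilon}.\tag{8}$$

The divided differences of $\phi$ are $\phi[s,s']=-\int\operatorname{Im}\frac{1}{(z-s)(z-s')}\,d\eta$. Squaring and summing gives
$$\sum_{i,j}\phi[\mu_i,\mu_j]^2=\frac12\operatorname{Re}\iint\bigg[\Big(\frac{\sigma_+(z)-\overline{\sigma_+(z')}}{z-\bar z'}\Big)^2-\Big(\frac{\sigma_+(z)-\sigma_+(z')}{z-z'}\Big)^2\bigg]d\eta\,d\eta'.$$
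By (5), the first square is $(4\Delta/\beta^2+o(\nu))/(\eta+\eta')^2$. The second is $o(\nu)/(\eta+\eta')^2$, using Cauchy's estimate when $\eta\asymp\eta'$. Since $\iint(\eta+\eta')^{-2}=L+O(1)$,
$$\beta\sum_{i<j}\phi[\mu_i,\mu_j]^2\le(1+o(1))\,\Delta(t)L/\beta.$$

The other contributions to (7) are negligible.

- We have $|\phi[s,s']|\le L/|t+\mathrm i\eta_0-s|$. So the excess $\kappa_\alpha-1$ on the roots $x_j-x_i$ costs $O(\sqrt\nu\,\eta_0^{-1}\log^4\nu)=o(\nu)$.
- For $s\le t/2$, $|\phi'(s)|\le C\eta_1^2/t^3$. So the vector $(\phi(-\mu_l))_l$ has energy $o(\nu)$ on these roots. The cross term is $o(\nu L)$ by Cauchy–Schwarz.
- The same derivative bound gives $0\le w_l\le C\mu_l\big(\phi(\mu_l)/t+\eta_1^2/t^3\big)$. By (8) and $t^2\asymp a+\nu$, the roots $x_i$ and $x_j+x_i$ cost $o(\nu)$.

Therefore $\mathbb ES_w^2\le(1+o(1))\Delta(t)L/\beta$.

*Step 5: summation.* For $\mu_i\in\mathcal B$, take $t=\mu_i$, and let the $i$-th column of a matrix $A$ be $A_i=\beta w/\Delta(t)$. Let the other columns vanish, and put $S=(S_{A_i})_i$. Then
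$$\operatorname{tr}A=(1+o(1))\Gamma L,\qquad\mathbb E|S|^2\le(1+o(1))\Gamma L,\qquad|A|^2\le CL\nu^{-\varepsilon}.$$
For any orthogonal projection $P$ of corank $J\le\nu^{\varepsilon/2}$,
$$\mathbb E|P(x-\mu)|^2\ge2\,\mathbb E\langle P(x-\mu),S\rangle-\mathbb E|S|^2\ge2\,\mathbb E[\chi]\big(\operatorname{tr}A-\sqrt J|A|\big)-\mathbb E|S|^2.$$
The right side is at least $(1-o(1))\Gamma L$. We conclude by (6) and $L=(1-2\varepsilon)\log\nu$. ∎

**Proposition 4 (Upper bound).** *Let $\nu=d+1$. For $N$ large enough in terms of $\nu$, the action of $U(N)\times U(\nu)$ on $\mathbb C^{N\times\nu}$ has $\bar q_1=2q_1\le(1+o(1))\log\nu$.*

*Proof.* The distance between orbits equals the distance between singular-value vectors, so $\bar q_1=2q_1=2\sum\operatorname{Var}x_i$. As $N\to\infty$, this tends to $\sum\operatorname{Var}y_i$, where $y$ follows (4) with $\beta=2$.

Let $\gamma_i$ be the $i/\nu$ quantile of the semicircle law on $[-2,2]$, and $\hat\imath=\min(i,\nu+1-i)$. We use three known facts.

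- For $\hat\imath\ge\eta\nu$ with $\eta>0$ fixed, $(y_i-\sqrt\nu\gamma_i)\sqrt{\nu(4-\gamma_i^2)/(2\log\nu)}$ is asymptotically standard normal (Gustavsson, 2005). Its fourth moment is bounded (Dallaporta, 2012).
- For $\hat\imath\ge C\log\nu$, $\operatorname{Var}y_i\le C\nu^{-1/3}\hat\imath^{-2/3}\log\nu$ (Dallaporta, 2012).
- For all $i$, $\operatorname{Var}y_i\le\nu^{-1/3+o(1)}$, by rigidity (Erdős et al., 2012).

Hence $\sum\operatorname{Var}y_i/\log\nu\le\int_{-2}^2\frac{d\gamma}{\pi\sqrt{4-\gamma^2}}+C\eta^{1/3}+o(1)$. The integral equals $1$, and $\eta$ is arbitrary. ∎

## Appendix E. Structure of symmetry groups

### E.1 Proof of Theorem 2

We use two facts from representation theory.

**(R1)** If a nonabelian finite simple group $S$ has a nontrivial irreducible complex projective representation of degree $l$, then $\log|\operatorname{Aut}S|\le Cl^{2/3}$, unless this is the standard representation of $A_{l+1}$. This follows from the classification of finite simple groups, the degree bounds of Landazuri and Seitz (1974), and Lemmas 15 and 17 of Gorodski et al. (2023, arXiv version).

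**(R2)** For any fixed $C$ and large $N$, the nontrivial irreducible real representations of dimension at most $CN^2$ of the Lie algebra of $SU(N,\mathbb F)$ are $\mathbb F^N$ and those of type (D). This is a standard consequence of Weyl's dimension formula.

*Step 1: nets.* Suppose $H$ has a $k^{-1/4}$-net of size at most $k^{k/5}$. For $|z|\le3\sqrt k$, the $k^{1/4}$-neighborhood of $H(z)$ is then covered by $k^{k/5}$ balls of radius $4k^{1/4}$. Each has Gaussian measure at most $(7k^{-1/4})^k$. Orbits with $|z|>3\sqrt k$ are at distance at least $\sqrt k$ from $\{|g|\le2\sqrt k\}$, which has measure at least $3/4$. So (A) holds.

To build nets, note that $\exp$ is $1$-Lipschitz on skew matrices. Let $K\subset O(k)$ be connected and semisimple. Each element is $\exp\xi$ for some $\xi$ on which all simple roots, for a suitable maximal torus, lie in $[0,2\pi]$. The weights of an irreducible constituent sum to zero and are linked by simple roots, so $\|\xi\|_{\rm op}\le2\pi k$. Thus $K$ has $\epsilon$-nets of size
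$$(Ck/\epsilon)^{\dim K}.\tag{9}$$
For multiples of the representations in (R2), we can take $\|\xi\|_{\rm op}\le4\pi$, and the size improves to
$$(C/\epsilon)^{\dim K}.\tag{10}$$

*Step 2: normal subgroups.* The group $H$ permutes the isotypic components of any normal subgroup, so there is only one. Thus $V\otimes\mathbb C$ restricts to copies of one faithful irreducible module and its conjugate. In particular, an abelian normal subgroup lies in $\{\pm1\}$ or in the unit scalars of a complex structure. Its centralizer has index at most $2$.

Write $H^0=ZK$, with $Z$ a central torus and $K=K_1\cdots K_t$ a product of simple factors. Then $\dim Z\le1$. An irreducible constituent of $K$ is a tensor product with degrees $k_i\ge2$ and $\prod k_i\le k$.

The subgroup $KC_H(K)$ has index at most $|\operatorname{Out}(\mathfrak k)|\le6^tt!$. If $Z$ is trivial, let $F=C_H(K)$. Otherwise, let $F$ consist of the complex-linear elements of $C_H(K)$ with determinant $1$. In both cases $F$ is finite and normal in $H$, and $\log[H:H^0F]=O(\log^2k)$.

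*Step 3: the finite part.* Let $A$ be maximal among abelian subgroups of $F$ that are normal in $H$. It is cyclic, and $F_1=C_F(A)$ has index at most $2$ in $F$. Write the socle of $F_1/A$ as
$$S/A=T/A\times S_1\times\dots\times S_u,$$
with $T/A$ abelian and the $S_i$ nonabelian simple. By maximality, both $S$ and $T$ have center $A$. So $C_{F_1}(S)/A$ meets the socle trivially and is trivial. Hence $F_1/A$ acts faithfully on $S$, fixing $A$ pointwise.

Each $x\in T\setminus A$ is conjugate to $ax$ for some $a\in A\setminus\{1\}$. A faithful irreducible character of $T$ therefore vanishes off $A$, and $|T/A|\le k^2$. The automorphisms of $S$ that are trivial on $A$ and on $S/A$ form $\operatorname{Hom}(S/A,A)$, which has order at most $k^2$.

The derived groups $E_i$ of the preimages of the $S_i$ are quasisimple and commute. Their product is normal in $H$, so they have tensor degrees $l_i\ge2$ with $\prod l_i\le k$. Altogether,
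$$\log[H:H^0A]\le O(\log^2k)+\sum_i\log|\operatorname{Aut}S_i|.$$

Suppose the left side exceeds $\frac1{20}k\log k$. At most one $l_i$ exceeds $\sqrt k$, so by (R1) some $E_i$ is $A_r$ in its standard representation, with $r\ge k/21$. It is normal in $H$, since a second such factor would force $k\ge(r-1)^2$. Thus $V=\mathbb R_0^r\otimes\mathbb R^j$. Schur's lemma and $\operatorname{Aut}A_r=S_r$ give (B).

*Step 4: the connected part.* Now assume $[H:H^0A]\le k^{k/20}$. If $\dim K\le k/20$, then (9) provides the net required in Step 1, and (A) holds.

Otherwise, recall that $\dim K_i\le k_i^2$ and that at most two $k_i$ exceed $k^{1/3}$. The largest factor $K_1$ thus has $\dim K_1\ge k/50$, and it has at most two conjugates. It is classical with $N^2\ge ck$, so by (R2), $V$ consists of $M$ copies of one of the listed modules. The subgroup $K_1C_H(K_1)$ has index at most $4$. The centralizer of $K_1$ in $O(V)$ is $O(M)$, $U(M)$ or $Sp(M)$.

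If the module is $\mathbb F^N$, we obtain (C). Otherwise it has dimension $(1+o(1))\dim K_1$, so $M$ is bounded. The case $M=1$ is (D). If $M\ge2$, then $\dim K_1\le(\frac12+o(1))k$, and (10) with Step 1 gives (A). ∎

### E.2 Matrix blocks with a smaller right factor

**Proposition 5.** *Let $H$ be connected and primitive of type (C), with $M$ large. If $H$ does not contain $SU(M,\mathbb F)$ acting on the right, then $q_n(H)\ge\frac12M^{1/5}$ whenever $\log n\le M$.*

*Proof.* Let $\beta=\dim_{\mathbb R}\mathbb F$ and $N'=\min(M,\lfloor0.99N\rfloor)$. For $X\in\mathbb F^{N\times M}$, the entries $(X^*X)_{ij}$ with $i<j$ and $i\le N'$ comprise
$$k'=\beta\big(N'M-N'(N'+1)/2\big)\asymp M^2$$
real coordinates.

We first show that $H'=ZK_2\cdots K_t\subset U^0(M,\mathbb F)$ has a $1/M$-net of size at most $M^{0.7k'}$. If $\dim H'\le k'/10$, this follows from (9), applied on $\mathbb F^M$.

Otherwise, since $\prod_{i\ge2}k_i\le2M$, one factor $K_2$ has dimension at least $cM^2$, and the others have bounded total dimension. By (R2), $K_2$ acts by copies of its defining module. Restrict the defining complex module of $U^0(M,\mathbb F)$ to $K_2$. As $K_2\ne SU(M,\mathbb F)$, either this restriction is reducible, or $\mathbb F=\mathbb C$ and $K_2$ is orthogonal or symplectic. In both cases $\dim K_2\le(1+o(1))\beta M^2/4$. Also $\dim K_2\le\dim K_1=(1+o(1))\beta N^2/2$. These two bounds give $\dim K_2\le0.6k'$, and (10) provides the net.

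For Gaussian $X$, let $\mathcal G$ be the event that:

- $\|X\|_{\rm op}\le C\sqrt N$ and $|X^*X-\beta NI|\le CM\sqrt N$;
- each of the first $N'$ columns is at distance at least $c\sqrt N$ from the span of its predecessors.

Then $\mathbb P(\mathcal G)\ge3/4$. Reveal the columns in order. Each new group of the selected entries is conditionally Gaussian, and on $\mathcal G$ their joint density is at most $(C/\sqrt N)^{k'}$.

Let $r=M^{1/10}$. If $X,X_0\in\mathcal G$ are within $r$ of the same orbit, then $|X^*X-v^*X_0^*X_0v|\le Cr\sqrt N$ for some $v$ in the net. So the part of $\mathcal G$ within $r$ of one orbit has probability at most
$$M^{0.7k'}(Cr/M)^{k'}\le\frac1{4n}.$$
A union bound over the $n$ orbits concludes. ∎

### E.3 Counting dimensions

**Proposition 6.** *If all $B$ blocks are small, thin or wide, then (1) holds.*

*Proof.* Each large block consists of matrices. Their column spaces lie in the defining module of a simple factor of $G^0$, and move with that factor alone. For wide blocks, the same holds for row spaces.

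Take any point of $\mathbb R^D$. If there is a wide block, bring the component in a block of rank $\nu_1$ to its diagonal or block-diagonal normal form. This form has at most $\nu_1+1$ parameters and occupies at most the first $3\nu_1$ rows and columns.

Every other large component has matrix rank at most $3\nu_2$. In each relevant simple factor, use the subgroup fixing the first $3\nu_1$ coordinates to move all attached row and column spaces into the first $3\nu_1+6B\nu_2$ coordinates. Nothing is needed if the module has fewer coordinates. This operation preserves the normal form.

Each of these other components is now a matrix of rank at most $3\nu_2$, supported on at most $9B\nu_1$ fixed rows and columns. It depends on at most $CB\nu_1\nu_2$ parameters. The small blocks add at most $Bm_0^3$. So a semialgebraic set of dimension at most $CB^2\nu_1\nu_2+Bm_0^3$ meets every orbit. ∎

## Appendix F. Limitations

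**Sample size.** Theorem 3 covers $\log n\le d^\delta$. We expect the optimal gap for connected groups to be $\frac12\log(1+d/\log 2n)+O(1)$ for all $n$, but do not prove it. For $n\ge d$, Theorem 4 states only that the smallest gap is bounded.

**Geometric assumptions.** The results concern spherical or Gaussian data, and models with prediction space $G(\mathbb D)$. The lower bounds need neither the free action nor the constant orbit volume assumed by Perera et al. The extremal groups do not satisfy these two assumptions.

**Dependencies.** Theorem 4 relies on the classification of finite simple groups through (R1), while Theorem 3 does not. The constants are not explicit.
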